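\documentclass[onecolumn,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{The Price of an Error Bar in\\ Few-Shot Channel-Agnostic Analog Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the transmission of $M$ uniform source symbols over $N$ uses of an additive white Gaussian noise (AWGN) channel, where $M$ and $N$ are fixed and neither end knows the signal-to-noise ratio ($\SNR$). For $M=1$, Maddah-Ali and Mohajer gave a scheme whose log-distortion is within $O(\log\log\SNR)$ of the Shannon bound. We prove that no scheme can extend this guarantee to an error bar reported by the receiver. Suppose that the bar fails with probability at most $\alpha\in(0,1)$ at every $\SNR\ge1$, and let $W$ be its mean squared radius. We show that the infimum, over all schemes, of the limit superior of $(N\log\SNR-M\log(1/W))/\sqrt{\log\SNR}$ is exactly $4\sqrt{N\log(1/\alpha)}$. We also find the exact trade-off between this gap and a distortion gap of order $(\log\SNR)^\gamma$, for $0<\gamma\le1/2$. If the distortion gap is $O(\log\log\SNR)$, then $W$ cannot even attain the Shannon slope. For the encoder of Maddah-Ali and Mohajer, the supremum of the slopes of $W$ is $N\alpha^{1/(2N)}$ instead of $N$.
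\end{abstract}

\section{Introduction}
Suppose that a transmitter has $M$ uniform source symbols and $N$ uses of an AWGN channel, where $M$ and $N$ are fixed and possibly very small. There is no time for training, so the noise level is known at neither end. By Shannon's bound, the mean squared error $D$ decays no faster than $\SNR^{-N/M}$, and a scheme can be judged by its \emph{gap} $N\log\SNR-M\log(1/D)$. What can be achieved depends on what the receiver must deliver. We distinguish three tasks: a bare estimate, an estimate with a confidence interval, and an estimate with a variance.

For a \emph{bare estimate} and $M=1<N$, Ziv~\cite{ziv} showed that a fixed smooth modulation cannot attain the slope $N$. Santhi and Vardy~\cite{santhi} obtained slopes above one by coding the binary digits of the source. Taherzadeh and Khandani~\cite{tk} reached the slope $N$ with a Cantor-type signal set, whose gap is $O(\sqrt{\log\SNR})$. Maddah-Ali and Mohajer~\cite{mm} reduced the gap to $10N\log\log\SNR+O(1)$, using a \emph{progressive expansion} with a growing base and two unused symbols at each level. Their decoder does not need the $\SNR$ either. It returns infinitely many digits, but it does not say how many of them are right.

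A \emph{confidence interval} supplies this information. It is needed whenever the receiver acts on the quality of its estimate, for example when it decides whether to request a retransmission. If the receiver knows the $\SNR$, Markov's inequality gives an interval of radius $O(\sqrt D)$. Otherwise, the noise level must be learned from the same $N$ outputs that carry the source. Spending one of them on a pilot lowers the Shannon slope to $(N-1)/M$. The unused symbols of~\cite{mm} suggest a cheaper method, because an unused symbol in the output reveals the noise. This raises the question of whether the $O(\log\log\SNR)$ guarantee of~\cite{mm} can be strengthened to cover the radius of a confidence interval.

A \emph{variance} is what a tracking filter or a fusion rule expects. Here the squared error, divided by the reported variance, should have mean at most one at every noise level.

In this paper, we show that the strengthening is impossible for any encoder and decoder, and we determine what replaces it. For intervals that fail with probability at most $\alpha$, the optimal gap of the mean squared radius is $4\sqrt{N\log(1/\alpha)\log\SNR}$, in the sense of a limit superior and with a sharp constant. Thus the order $\sqrt{\log\SNR}$, which~\cite{mm} removed from the distortion, is unavoidable for the error bar. Moreover, pushing the distortion gap below this order forces the error bar to be wider. At a distortion gap of $O(\log\log\SNR)$, the bar loses a constant fraction of the slope, and we compute this fraction for the encoder of~\cite{mm}. For a reported variance, the optimal slope is $N/(M+2)$. To our knowledge, these limits have not been studied before.

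Several ingredients come from earlier work. Our encoders are Cantor-type digit maps in the style of~\cite{tk,mm}, and the counting of noise-sized cubes appears in~\cite[Theorem~5]{tk}. The trade-off between the probability of a forbidden symbol and the delay in detecting an error is known from arithmetic coding~\cite{boyd,chou}. Bounding a nuisance parameter first is a standard statistical device~\cite{berger}, as is the use of a hypothesis test to limit adaptive confidence intervals~\cite{low}. Our converse uses the classical form of an entropy-gain inequality of Buscemi, Das, and Wilde~\cite{bdw}. Its main new step is to add up the costs of tests at all noise levels, for an arbitrary encoder, without losing the constant.

\textbf{Notation.} Logarithms are natural, and $x^+=\max\{x,0\}$. We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_2$ for the Euclidean norm, and $|\cA|$ for Lebesgue measure. Cubes are axis-parallel, and all maps are Borel. The letter $C$ denotes a positive constant that does not depend on the $\SNR$ and may change from line to line.

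\section{Problem Formulation}
Fix $M,N\ge1$, and let $U$ be uniform on $[-\frac12,\frac12]^M$. A \emph{scheme} consists of an encoder, a decoder, and an error bar,
\[
\phi:[-\tfrac12,\tfrac12]^M\to\R^N,\qquad \psi:\R^N\to\R^M,\qquad r:\R^N\to[0,\infty),
\]
none of which depends on the noise level. The input $X=\phi(U)$ satisfies $\E\|X\|_2^2\le N$. The output is $Y=X+\sigma Z$, where $Z$ is a standard Gaussian vector independent of $U$, $\sigma\in(0,1]$, and $\SNR=1/\sigma^2$. The distortion and the mean squared radius are
\[
D=\frac1M\E\|\psi(Y)-U\|_2^2,\qquad W=\E[r(Y)^2].
\]
Their gaps are
\[
G_D=N\log\SNR-M\log\frac1D,\qquad G_W=N\log\SNR-M\log\frac1W.
\]
The \emph{certified slope} of a scheme is $\liminf_{\SNR\to\infty}\log(1/W)/\log\SNR$.

\begin{defi}
Let $\alpha\in(0,1)$. A scheme is \emph{$\alpha$-honest} if
\[
\P\big(\|\psi(Y)-U\|>r(Y)\big)\le\alpha\qquad\text{for every }\sigma\in(0,1].
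\]
It is \emph{calibrated} if $r>0$ and $\E[\|\psi(Y)-U\|^2/r(Y)^2]\le1$ for every $\sigma\in(0,1]$.
\end{defi}
Throughout the paper, $\alpha$ is fixed and $a=\log(1/\alpha)$.

\begin{remark}
If $r$ could depend on $\sigma$, then $r=\sqrt{MD/\alpha}$ would meet both requirements, with $G_W=G_D+O(1)$. Our results therefore concern a receiver that does not know the $\SNR$.
\end{remark}

\subsection{The Fundamental Limits}
Put $t=\log(1/\sigma)$, so that $\log\SNR=2t$. We write $Y_t=X+e^{-t}Z$ and regard $D,W,G_D,G_W$ as functions of $t\ge0$. Let $\cC$ be an event of positive probability determined by $X$, and let $\P_\cC$ denote conditional probability given $\cC$. The \emph{redundancy} of the encoder on $\cC$ is
\begin{equation}\label{eq:rho}
\rho_\cC(t)=Nt-I(X;Y_t\mid\cC)=\frac N2\log(2\pi e)-h(Y_t\mid\cC).
\end{equation}
We omit the subscript when there is no conditioning. Adding independent noise increases differential entropy and decreases mutual information. Hence $\rho_\cC$ is nondecreasing and $N$-Lipschitz.

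Given $\cC$, the power per channel use is at most $1/\P(\cC)$, the distortion is at most $D/\P(\cC)$, and $h(U\mid\cC)=\log\P(\cC)$. The capacity formula and the Shannon lower bound give
\[
\log\P(\cC)-\frac M2\log\frac{2\pi eD}{\P(\cC)}\le I(X;Y_t\mid\cC)\le\frac N2\log\Big(1+\frac{e^{2t}}{\P(\cC)}\Big).
\]
Therefore, with $C$ depending only on $M$ and $N$,
\begin{equation}\label{eq:shannon}
-C\log\frac2{\P(\cC)}\le\rho_\cC(t)\le\frac12G_D(t)+C\log\frac2{\P(\cC)}.
\end{equation}
In particular, $G_D$ is bounded below, and a small $G_D$ forces a small redundancy.

\section{The Main Results}
All limits in this section are taken as $\SNR\to\infty$. The first theorem gives the price of an honest error bar when the distortion is unconstrained.

\begin{theorem}\label{thm:main}
For all $M,N\ge1$ and $\alpha\in(0,1)$,
\[
\inf_{\alpha\text{-honest schemes}}\ \limsup\frac{G_W}{\sqrt{\log\SNR}}=4\sqrt{N\log(1/\alpha)}.
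\]
\end{theorem}

The next theorem shows how the price rises when the distortion gap must also be small.

\begin{theorem}\label{thm:trade}
Let $0<\gamma\le\frac12$ and $0<b<\infty$. Over all $\alpha$-honest schemes with $\limsup G_D/(\log\SNR)^\gamma\le b$,
\[
\inf\ \limsup\frac{G_W}{(\log\SNR)^{1-\gamma}}=
\begin{cases}
\dfrac{2Na}{\gamma b}&\text{if }\gamma<\frac12,\\[3mm]
\displaystyle\min_{0<x\le b}\Big(x+\frac{4Na}{x}\Big)&\text{if }\gamma=\frac12.
\end{cases}
\]
\end{theorem}

In the regime of~\cite{mm}, the loss reaches the slope itself.

\begin{theorem}\label{thm:slope}
\textup{(a)} Let $\lambda>0$. Every $\alpha$-honest scheme with $G_D\le(\lambda+o(1))\log\log\SNR$ has certified slope at most $\frac NM\alpha^{2/\lambda}$. If $\lambda>2N$, the supremum of the certified slopes of such schemes is at least $\frac NM\alpha^{2/(\lambda-2N)}$.

\textup{(b)} Let $M=1$. Over all $\alpha$-honest schemes that use the encoder of~\cite{mm}, the supremum of the certified slope is $N\alpha^{1/(2N)}$.
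\end{theorem}

The two bounds in part (a) do not meet, and we do not determine the optimum between them. As an example of part (b), take $N=3$ and $\alpha=10^{-3}$. The certified slope is then below $0.95$, whereas uncoded repetition with Student's interval has certified slope $1$.

\begin{theorem}\label{thm:var}
The supremum of the certified slopes of calibrated schemes is $N/(M+2)$.
\end{theorem}

The schemes are described in Section~\ref{sec:scheme} and analyzed in Section~\ref{sec:analysis}. They are honest, or calibrated, conditionally on every source value. The converses, proved in Section~\ref{sec:converse}, assume these properties only on average over the source.

\section{An Achievable Scheme}\label{sec:scheme}
\subsection{Preliminaries: Nested Codes}
The following definition covers both our encoders and that of~\cite{mm}.

\begin{defi}
A \emph{nested code} has, at each level $k\ge0$, a family of $n_k$ closed intervals of length $\ell_k$ with disjoint interiors. Here $n_0=1$, and each interval of level $k$ contains $n_{k+1}/n_k\ge2$ intervals of level $k+1$. Let $F$ be the set of points that lie in an interval of every level. A \emph{cell} of level $k$ is a product of $N$ intervals of that level. We require the following.
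\begin{itemize}
\item For $k\ge1$, points of $F$ in different intervals of level $k$ are at distance at least $g_k>0$, where $g_{k+1}\le g_k/2$.
\item The encoder $\phi$ takes values in $F^N$, and $\phi(U)$ is equally likely to lie in each of the $n_k^N$ cells of level $k$.
\item There is a map $\chi:F^N\to[-\frac12,\frac12]^M$ with $\chi(\phi(u))=u$, such that $\|\chi(x)-\chi(x')\|\le2n_k^{-N/M}$ whenever $x$ and $x'$ share a cell of level $k$.
\end{itemize}
We write $\tau_k=\log(1/\ell_k)$ and $R_k=-N\log(n_k\ell_k)$. The sequence $R_k$ is nondecreasing, and we require $R_k\to\infty$.
\end{defi}

\emph{Binary codes.} Let $(R_k)$ be any increasing, concave, unbounded sequence with $R_0=0$, and put $\epsilon_k=(R_k-R_{k-1})/N$. Start from $[0,1]$, and place two children at the two ends of each interval, with
\[
n_k=2^k,\qquad \ell_k=2^{-k}e^{-R_k/N},\qquad g_k=\ell_{k-1}(1-e^{-\epsilon_k}).
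\]
Concavity makes $\epsilon_k$ nonincreasing, so $g_{k+1}\le g_k/2$. To encode, interleave the binary expansions of the $M$ numbers $U_i+\frac12$ into one stream, and deal its bits cyclically to the $N$ channel uses. In each use, the $k$th bit selects the left or right child at level $k$. The map $\chi$ reverses this procedure. A cell of level $k$ fixes at least $\lfloor Nk/M\rfloor$ bits of each source symbol, as required. The power constraint holds because $X\in[0,1]^N$.

\emph{The progressive code of~\cite{mm}.} Here $M=1$, and
\[
U+\frac12=\sum_{k\ge1}\sum_{n=1}^N\frac{U_{kn}}{(k!)^N(k+1)^n},\qquad
X_n=\ell_0\Big(6\sum_{k\ge1}\frac{U_{kn}+1}{(k+3)!}-\frac12\Big),
\]
where $U_{kn}\in\{0,\dots,k\}$ and the constant $\ell_0$ normalizes the power. Thus each interval of level $k-1$ is cut into $k+3$ equal parts, and the two outer parts are discarded. The cells of level $k$ correspond to $((k+1)!)^N$ source intervals of equal length. This is a nested code with
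\begin{equation}\label{eq:mm}
n_k=(k+1)!,\qquad \ell_k=\frac{6\ell_0}{(k+3)!},\qquad g_k=2\ell_{k+1},\qquad R_k=N\log\frac{(k+2)(k+3)}{6\ell_0}.
\end{equation}

For a nested code, let $d(y)=\min_{x\in F^N}\|y-x\|$. The next lemma says that strong noise rarely leaves the output very close to the code. All lemmas are proved in the Appendix.

\begin{lemma}\label{lm:residual}
For all $x\in\R^N$, $\sigma>0$, $\delta>0$, and levels $k\le m$,
\[
\P\big(d(x+\sigma Z)\le\delta\big)\le e^{-(R_m-R_k)}\Big(1+\frac{2\delta}{\ell_m}\Big)^N\Big(1+\frac{\ell_k+\delta}{\sigma}\Big)^N.
\]
\end{lemma}

\subsection{Encoding, Decoding, and Certification}
Fix a nested code and a number $a'>a$. Choose $\xi\in(0,1)$ and then $A>0$ such that
\[
\alpha':=e^{-a'}(1+2\xi)^{2N}<\alpha,\qquad \P(\|Z\|>A)\le\alpha-\alpha'.
\]

\noindent$\bullet$ \textbf{Encoding:} The transmitter sends $X=\phi(U)$.

\noindent$\bullet$ \textbf{Decoding:} The receiver rounds each coordinate of $y$ to the nearest point of $F$, breaking ties downward. It obtains $\hat x\in F^N$ and declares $\psi(y)=\chi(\hat x)$.

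For $z>0$, let $j(z)$ be the number of levels $k\ge1$ with $g_k>2z$, and put
\[
\omega(z)=2\,n_{j(z)}^{-N/M}.
\]
The function $\omega$ is nondecreasing and at most $2$. If the noise has norm $z$, then $\|\hat x-X\|\le2z$, so $\hat x$ and $X$ share a cell of level $j(z)$. Hence, almost surely,
\begin{equation}\label{eq:error}
d(Y)\le\sigma\|Z\|,\qquad \|\psi(Y)-U\|\le\omega(\sigma\|Z\|).
\end{equation}

\noindent$\bullet$ \textbf{Certification:} Let $m(k)$ be the least level $m$ with $R_m\ge R_k+a'$. The receiver \emph{accepts} level $k$ if $d(y)\le\xi\ell_{m(k)}$. If a level is accepted, so are all smaller levels. With $K$ the largest accepted level, the receiver reports
\[
r(y)=\omega(A\ell_K/\xi).
\]
It reports $2$ if no level is accepted, and $0$ if all levels are accepted.

\begin{remark}[\textbf{Where the square root comes from}]
At resolution $e^{-t}$, the code fills roughly a fraction $e^{-\rho(t)}$ of the signal space. Noise of size $e^{-t}$ therefore goes unnoticed down to resolution $e^{-t-w}$ with probability about $e^{-w\rho'(t)}$. An honest receiver must back off by $w\approx a/\rho'(t)$ in each of the $N$ coordinates, and its total loss is about $\rho(t)+Na/\rho'(t)$. The two terms balance when $\rho(t)$ is proportional to $\sqrt t$. This remark is only a guide, and it is not used in the proofs.
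\end{remark}

\section{Performance Analysis}\label{sec:analysis}
\begin{prop}\label{prop:honest}
The scheme of Section~\ref{sec:scheme} is $\alpha$-honest, even conditionally on $U=u$. Moreover, if $t\ge1$ and the level $k$ satisfies
\begin{equation}\label{eq:admissible}
\tau_{m(k)}\le t-\log(t/\xi),
\end{equation}
then
\begin{equation}\label{eq:width}
W(t)\le\omega(A\ell_k/\xi)^2+4Ne^{-t^2/2}.
\end{equation}
\end{prop}

\begin{proof}
Fix $u$ and $\sigma$, and let $k_0$ be the least level with $\ell_{k_0}\le\xi\sigma$. By Lemma~\ref{lm:residual} with $m=m(k_0)$ and $\delta=\xi\ell_m$, level $k_0$ is accepted with probability at most $\alpha'$. So, with probability at least $1-\alpha$, it is rejected and $\|Z\|\le A$. On this event, either $r(Y)=2$, or $K<k_0$ and hence $\sigma<\ell_K/\xi$. In both cases, \eqref{eq:error} gives $\|\psi(Y)-U\|\le\omega(A\sigma)\le r(Y)$.

Now assume~\eqref{eq:admissible}. If $\|Z\|\le t$, then $d(Y)\le te^{-t}\le\xi\ell_{m(k)}$. Level $k$ is then accepted, and $r(Y)\le\omega(A\ell_k/\xi)$. The remaining event has probability at most $Ne^{-t^2/2}$, and $r\le2$ always.
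\end{proof}

The last term of~\eqref{eq:width} decays faster than every power of $\SNR$, so it affects none of the estimates below.

For a binary code, $j(2z)\ge j(z)-1$, and therefore $\omega(2z)\le2^{N/M}\omega(z)$. Since $\|Z\|$ has all moments, \eqref{eq:error} gives
\begin{equation}\label{eq:D}
D(t)\le C\,\omega(e^{-t})^2.
\end{equation}
Also, $\log(1/g_k)=\tau_k+\log(1/\epsilon_k)+O(1)$. In all our choices $\epsilon_{k+1}/\epsilon_k\to1$, so this sequence has bounded increments. Thus $j=j(e^{-t})$ satisfies $\tau_j+\log(1/\epsilon_j)=t+O(1)$. Using $N\log n_j=N\tau_j-R_j$, we obtain
\begin{equation}\label{eq:omega}
2Nt+2M\log\omega(e^{-t})=2R_j+2N\log(1/\epsilon_j)+O(1).
\end{equation}

\begin{proof}[Achievability in Theorems~\ref{thm:main} and~\ref{thm:trade}]
For $x>0$, use the binary code with $R_k=\frac x2(k\log4)^\gamma$. Then $\log(1/\epsilon_k)=O(\log k)$ and $\tau_{k+1}-\tau_k\to\log2$, so $j\sim t/\log2$. The right side of~\eqref{eq:omega} is $(x+o(1))(2t)^\gamma$, and~\eqref{eq:D} gives
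\[
G_D(t)\le(x+o(1))(2t)^\gamma.
\]
Next, $m(k)=\lceil k(1+a'/R_k)^{1/\gamma}\rceil$, which implies
\[
\tau_{m(k)}-\tau_k\sim\frac{a'}{\gamma x}(2\tau_k)^{1-\gamma}.
\]
Fix $a''>a'$. For large $t$, the largest $k$ with $\tau_k\le t-\frac{a''}{\gamma x}(2t)^{1-\gamma}$ therefore satisfies~\eqref{eq:admissible}. We apply~\eqref{eq:width}, and then~\eqref{eq:omega} with $\tau_k-\log(A/\xi)$ in place of $t$. This yields
\[
G_W(t)\le\frac{2Na''}{\gamma x}(2t)^{1-\gamma}+(x+o(1))(2t)^\gamma.
\]
Recall that $2t=\log\SNR$, and that $a'$ and $a''$ can be taken arbitrarily close to $a$. For $\gamma<\frac12$, take $x=b$. For $\gamma=\frac12$, minimize over $x\le b$. For Theorem~\ref{thm:main}, take $\gamma=\frac12$ and $x=2\sqrt{Na}$.
\end{proof}

\begin{proof}[Achievability in Theorem~\ref{thm:slope}]
For part (a), put $\kappa=(\lambda-2N)/2$ and use the binary code with $R_k=\kappa\log(k+1)$. Then $\log(1/\epsilon_k)=\log k+O(1)$ and $\tau_k\sim k\log2$. By~\eqref{eq:D} and~\eqref{eq:omega}, $G_D(t)\le\lambda\log t+O(1)$. For part (b), put $\kappa=2N$ and use~\eqref{eq:mm}. In that case $\tau_k$, $\log n_k$, and $\log(1/g_k)$ are all asymptotic to $k\log k$.

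In both cases $m(k)\sim e^{a'/\kappa}k$, and
\[
\tau_{m(k)}\sim e^{a'/\kappa}\tau_k,\qquad \tau_{k+1}\sim\tau_k,\qquad M\log\omega(e^{-t})\sim-Nt.
\]
For any $0<\theta<e^{-a'/\kappa}$, we can therefore satisfy~\eqref{eq:admissible} with $\tau_k\sim\theta t$. By~\eqref{eq:width}, the certified slope is at least $\theta N/M$. Letting $a'\downarrow a$ shows that the supremum is at least $\frac NM\alpha^{1/\kappa}$.
\end{proof}

\begin{proof}[Achievability in Theorem~\ref{thm:var}]
Fix $0<p<N/(M+2)$, and use the binary code with $\ell_k=2^{-kN/(Mp)}$, for which $\epsilon_k$ is a positive constant. Then $\omega(z)\le Cz^p$ and $e^{-R_k}=\ell_k^{N-Mp}$. For $v\in(0,1]$, apply Lemma~\ref{lm:residual} with $\delta=v\sigma$, taking the least $k$ and $m$ such that $\ell_k\le\sigma$ and $\ell_m\le v\sigma$. It gives
\[
\P\big(d(Y)\le v\sigma\mid U=u\big)\le Cv^{N-Mp}.
\]
So each moment of $\sigma/d(Y)$ of positive order less than $N-Mp$ is bounded, uniformly in $u$ and $\sigma$. Keep the decoder, but report $r(y)=B\,d(y)^p$ for a constant $B$, with $r=1$ on the null set $F^N$. Since $2p<N-Mp$, \eqref{eq:error} and H\"older's inequality give
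\[
\E\Big[\frac{\|\psi(Y)-U\|^2}{r(Y)^2}\,\Big|\,U=u\Big]\le\frac C{B^2}\,\E\Big[\|Z\|^{2p}\Big(\frac\sigma{d(Y)}\Big)^{2p}\,\Big|\,U=u\Big]\le\frac{C}{B^2}.
\]
The scheme is calibrated for large $B$. By~\eqref{eq:error}, $W\le B^2\sigma^{2p}\,\E\|Z\|^{2p}$, so its certified slope is at least $p$.
\end{proof}

\section{The Converse}\label{sec:converse}
From now on, the encoder, the decoder, and the error bar are arbitrary.

\subsection{Preliminaries: Error Bars as Tests}
Let $Y_t^+=X+\sqrt2e^{-t}Z$, which is $Y_s$ for $s=t-\frac12\log2$. For an event $\cC$ as in~\eqref{eq:rho}, define
\[
\alpha_\cC(t)=\P_\cC\big(\|\psi(Y_t^+)-U\|>r(Y_t^+)\big).
\]
A short error bar is either wrong or attached to an accurate estimate. That is, for every $r_0>0$,
\begin{equation}\label{eq:split}
\P_\cC\big(r(Y_t^+)\le r_0\big)\le\alpha_\cC(t)+\P_\cC\big(\|\psi(Y_t^+)-U\|\le r_0\big).
\end{equation}
The first lemma bounds the last term, and also relates redundancy to the probabilities of cubes.

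\begin{lemma}\label{lm:cubes}
\textup{(a)} If, on $\cC$, the input lies in a union of $n$ cubes of side $e^{-t}$, then
\[
\P_\cC\big(\|\psi(Y_t^+)-U\|\le r_0\big)\le2^{M+N}\,n\,r_0^M/\P(\cC).
\]
\textup{(b)} Suppose that, on $\cC$, the input lies in a union of cubes of side $\ell\le3e^{-t}$ with disjoint interiors, each of $\P_\cC$-probability at most $p$. Then $\rho_\cC(t)\le\log(p/\ell^N)+C$, where $C$ depends only on $N$.
\end{lemma}

So an honest receiver seldom reports a short bar in strong noise, while a small $W$ forces it to do so in weak noise. The second lemma shows that such a test between two noise levels requires redundancy.

\begin{lemma}\label{lm:test}
For $s>t\ge0$ and every Borel set $\cA\subseteq\R^N$,
\[
e^{-(\rho_\cC(s)-\rho_\cC(t))}\le\P_\cC(Y_t^+\in\cA)+3\sqrt{\P_\cC(Y_s\notin\cA)}+Ne^{-2(s-t)}.
\]
\end{lemma}

\subsection{Schemes with a Small Distortion Gap}
\begin{prop}\label{prop:steps}
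Consider an $\alpha$-honest scheme and an increasing sequence $(t_j)$ of positive numbers such that
\[
t_{j+1}-t_j\to\infty\qquad\text{and}\qquad 2N(t_{j+1}-t_j)-G_W(t_{j+1})\to\infty.
\]
Then $\rho(t_j)\ge(a-o(1))j$.
\end{prop}

\begin{proof}
The second assumption says that $e^{Nt_j}W(t_{j+1})^{M/2}\to0$. Choose $r_j>0$ with $W(t_{j+1})/r_j^2\to0$ and $e^{Nt_j}r_j^M\to0$. By Markov's inequality, $\P(r(Y_{t_{j+1}})>r_j)\to0$.

For fixed $B>\sqrt N$, the event $\|X\|\le B$ has probability at least $1-N/B^2$. On this event, the input lies in at most $(3Be^{t_j})^N$ cubes of side $e^{-t_j}$. Applying Lemma~\ref{lm:cubes}(a), and then letting $B\to\infty$, shows that $\P(\|\psi(Y_{t_j}^+)-U\|\le r_j)\to0$. By~\eqref{eq:split}, $\P(r(Y_{t_j}^+)\le r_j)\le\alpha+o(1)$.

Lemma~\ref{lm:test} with $\cA=\{y:r(y)\le r_j\}$ now gives $\rho(t_{j+1})-\rho(t_j)\ge a-o(1)$. Summing over $j$ proves the claim.
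\end{proof}

\begin{proof}[Converse in Theorem~\ref{thm:slope}]
In both parts, $\rho(t)\le(\kappa+o(1))\log t$. In part (a), this holds with $\kappa=\lambda/2$ by~\eqref{eq:shannon}. In part (b), it holds with $\kappa=2N$. Indeed, the least $k$ with $\ell_k\le e^{-t}$ is $O(t)$, and Lemma~\ref{lm:cubes}(b), applied to the cells of level $k$, gives $\rho(t)\le R_k+C\le2N\log t+O(1)$.

Suppose that the certified slope exceeds $\theta N/M$, where $0<\theta<1$. Then $\limsup G_W(t)/(2Nt)<1-\theta$, so Proposition~\ref{prop:steps} applies to $t_j=\theta^{-j}$. It gives $\kappa\log(1/\theta)\ge a$, that is, $\theta\le\alpha^{1/\kappa}$. Since $\alpha^{1/\kappa}<1$, the slope is at most $\frac NM\alpha^{1/\kappa}$.
\end{proof}

\begin{proof}[Converse in Theorem~\ref{thm:trade} for $\gamma<\frac12$]
Let $\mu>0$ satisfy $N\mu/\gamma>\limsup G_W(t)/(2t)^{1-\gamma}$, and define $t_j$ by $(2t_j)^\gamma=\mu j$. Then
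\[
2N(t_{j+1}-t_j)\sim\frac{N\mu}\gamma(2t_{j+1})^{1-\gamma},
\]
so Proposition~\ref{prop:steps} applies. On the other hand, \eqref{eq:shannon} gives $2\rho(t_j)\le(b+o(1))\mu j$. Hence $\mu\ge2a/b$ for every such $\mu$, which is the claimed bound.
\end{proof}

\subsection{The Sharp Constant}
For $\gamma=\frac12$, the preceding argument gives only $4Na/b$. It misses the fact that redundancy spent on earlier tests also reduces the accuracy available later. The difficulty is that $\rho$ is an average, and an arbitrary encoder may spend its redundancy unevenly over the source. We therefore split the source into classes on which the redundancy controls a covering number, simultaneously for a whole range of noise levels.

\begin{lemma}\label{lm:classes}
Fix an encoder, $c'>0$, and $H>1$. Let $T\to\infty$ and $\eta=T^{1/3}$. There are disjoint events determined by $X$, called classes, each of probability at least $e^{-\eta}$ and of total probability $1-o(1)$, with the following property. For every class $\cC$ and every $t\in[T,HT]$, the input on $\cC$ lies in a union of $n$ cubes of side $e^{-t}$, where
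\[
\log n\le Nt-\min\{\rho_\cC(t),c'\sqrt t\}+O(\eta).
\]
The error term is uniform in $\cC$ and $t$.
\end{lemma}

\begin{prop}\label{prop:sqrt}
Let $0<c<\infty$ and $0<b\le\infty$. Suppose that an $\alpha$-honest scheme satisfies $G_W(t)\le2c\sqrt t$ and $G_D(t)\le2b\sqrt t$ for all large $t$. Then
\[
\max_{0\le x\le b}x(c-x)\ge2Na.
\]
\end{prop}

\begin{proof}
Fix $\delta>0$ and $H>1$, and take the classes of Lemma~\ref{lm:classes} with $c'=c+2\delta$. All estimates are for $T\to\infty$, uniformly over the classes and the stated ranges of noise levels. By~\eqref{eq:shannon},
\begin{equation}\label{eq:range}
-O(\eta)\le\rho_\cC(s)\le b\sqrt s+O(\eta)\qquad\text{for }s\in[T,2HT].
\end{equation}

\emph{Step 1: The failure probability of one class.} For a class $\cC$ and $t\in[T,HT]$, define $w_\cC(t)$ and $r_0$ by
\[
Nw_\cC(t)=\big((c+2\delta)\sqrt t-\rho_\cC(t)\big)^+,\qquad M\log r_0=(c+\delta)\sqrt t-N\big(t+w_\cC(t)\big).
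\]
By~\eqref{eq:range}, $w_\cC(t)=O(\sqrt T)$. The bound of Lemma~\ref{lm:classes} can be written as
\[
\log n\le N\big(t+w_\cC(t)\big)-(c+2\delta)\sqrt t+O(\eta).
\]
Thus $nr_0^M/\P(\cC)\le\exp(-\delta\sqrt t+O(\eta))=o(1)$. Lemma~\ref{lm:cubes}(a) and~\eqref{eq:split} give
\begin{equation}\label{eq:fail}
\alpha_\cC(t)\ge\P_\cC\big(r(Y_t^+)\le r_0\big)-o(1).
\end{equation}
Next, let $s$ satisfy $|s-t-w_\cC(t)|\le2\eta$. Then $\sqrt s=\sqrt t+O(1)$, and
\[
\frac M2\log W(s)\le c\sqrt s-Ns\le M\log r_0-\delta\sqrt t+O(\eta).
\]
By Markov's inequality,
\begin{equation}\label{eq:short}
\P_\cC\big(r(Y_s)>r_0\big)\le e^\eta W(s)/r_0^2=o(1).
\end{equation}
If $w_\cC(t)<\eta$, take $s=t-\frac12\log2$. Then~\eqref{eq:fail} and~\eqref{eq:short} give $\alpha_\cC(t)\ge1-o(1)$. If $w_\cC(t)\ge\eta$, take $s=t+w_\cC(t)$, and bound the right side of~\eqref{eq:fail} by Lemma~\ref{lm:test} with $\cA=\{y:r(y)\le r_0\}$. In both cases,
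\begin{equation}\label{eq:local}
\alpha_\cC(t)\ge e^{-\Delta_\cC(t)}-o(1),\qquad \Delta_\cC(t):=\min\big\{\rho_\cC(t+w_\cC(t))-\rho_\cC(t),\ \eta\big\}.
\end{equation}
The truncation at $\eta$ is allowed because it changes the exponential by at most $e^{-\eta}$.

\emph{Step 2: Choosing a class.} Honesty gives $\sum_\cC\P(\cC)\alpha_\cC(t)\le\alpha$ for each $t$. Average this inequality with respect to the probability measure $dt/(t\log H)$ on $[T,HT]$. Since the classes have total probability $1-o(1)$, the average of $\alpha_\cC$ is at most $\alpha+o(1)$ for some class. Fix that class. By~\eqref{eq:local} and Jensen's inequality,
\begin{equation}\label{eq:need}
\int_T^{HT}\Delta_\cC(t)\frac{dt}t\ge(a-o(1))\log H.
\end{equation}

\emph{Step 3: Adding up the tests.} Since $\rho_\cC$ is nondecreasing and Lipschitz,
\[
\Delta_\cC(t)=\int_t^{t+w_\cC(t)}\rho_\cC'(s)\,\mathbf 1\{\rho_\cC(s)\le\rho_\cC(t)+\eta\}\,ds.
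\]
Put $c_1=c+3\delta$. For large $T$, every pair $(t,s)$ that contributes to this integral satisfies $s\in[T,2HT]$, $1/t\le(1+o(1))/s$, and
\[
0\le N(s-t)\le\big((c+2\delta)\sqrt s+\eta-\rho_\cC(s)\big)^+\le\big(c_1\sqrt s-\rho_\cC(s)\big)^+.
\]
Exchanging the order of integration therefore gives
\begin{equation}\label{eq:have}
N\int_T^{HT}\Delta_\cC(t)\frac{dt}t\le(1+o(1))\int_T^{2HT}\rho_\cC'(s)\big(c_1\sqrt s-\rho_\cC(s)\big)^+\frac{ds}s.
\end{equation}
Write $\rho_\cC(s)=x(s)\sqrt s$. By~\eqref{eq:range}, $-o(1)\le x(s)\le b+\delta$ for large $T$. The integrand on the right of~\eqref{eq:have} equals
\[
x'(s)\big(c_1-x(s)\big)^++\frac{x(s)\big(c_1-x(s)\big)^+}{2s}.
\]
The first term is the derivative of $-\frac12((c_1-x(s))^+)^2$, so its integral is at most $\frac12c_1^2+o(1)$. Combining~\eqref{eq:need} and~\eqref{eq:have}, and letting $T\to\infty$, we obtain
\[
Na\log H\le\frac{c_1^2}2+\frac{\log(2H)}2\max_{0\le x\le b+\delta}x(c_1-x).
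\]
Divide by $\log H$, let $H\to\infty$, and then let $\delta\to0$.
\end{proof}

\begin{proof}[Converse in Theorem~\ref{thm:main}, and in Theorem~\ref{thm:trade} for $\gamma=\frac12$]
Let $\bar c>0$ exceed $\limsup G_W(t)/\sqrt{2t}$. Take $\bar b>b$ for Theorem~\ref{thm:trade}, and $\bar b=\infty$ for Theorem~\ref{thm:main}. Apply Proposition~\ref{prop:sqrt} with $\bar c/\sqrt2$ and $\bar b/\sqrt2$. After rescaling by $\sqrt2$, it gives a real $x$ with $0<x\le\bar b$ and $x(\bar c-x)\ge4Na$. Hence
\[
\bar c\ge\min_{0<x\le\bar b}\Big(x+\frac{4Na}x\Big).
\]
For $\bar b=\infty$, the minimum is $4\sqrt{Na}$. Otherwise, let $\bar b\downarrow b$.
\end{proof}

\subsection{Calibrated Schemes}
\begin{proof}[Converse in Theorem~\ref{thm:var}]
Fix $\sigma\in(0,1]$ with $W<\infty$. Put $r_0=3\sqrt W$, $B=3\sqrt N$, and
\[
\cA=\{y:\|y\|\le2B,\ r(y)\le r_0\}.
\]
By Markov's inequality, each of the events $\|X\|>B$, $\|Z\|>B$, $r(Y)>r_0$, and $\|\psi(Y)-U\|>3r(Y)$ has probability at most $1/9$. The joint density of $(U,Y)$ is at most $\sigma^{-N}$, so
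\begin{equation}\label{eq:var}
\frac59\le\P\big(Y\in\cA,\ \|\psi(Y)-U\|\le3r_0\big)\le\sigma^{-N}|\cA|(6r_0)^M.
\end{equation}
Now keep $\cA$ fixed and use calibration at noise level $1$. For each $y\in\cA$, the source values $u$ with $\|\phi(u)\|\le B$ and $\|u-\psi(y)\|>\frac14$ have measure at least $\frac89-\frac12$. For these values $\|y-\phi(u)\|\le3B$, so the noise density is bounded below by a constant. Calibration therefore implies $|\cA|\le Cr_0^2$. Substituting in~\eqref{eq:var} gives $\sigma^N\le Cr_0^{M+2}$, that is, $W\ge\SNR^{-N/(M+2)}/C$.
\end{proof}

\appendix[Proofs of the Lemmas]
Let $\varphi_\sigma$ be the density of $\sigma Z$, and define its envelope $\varphi_{\sigma,v}(z)=\sup_{\|z'-z\|\le v}\varphi_\sigma(z')$. In one dimension, the envelope has integral $1+2v/(\sigma\sqrt{2\pi})$. It factors over the coordinates, so in $N$ dimensions
\begin{equation}\label{eq:envelope}
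\int\varphi_{\sigma,v}(z)\,dz\le(1+v/\sigma)^N.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lm:residual}]
The event requires every coordinate to be within $\delta$ of $F$. The coordinates are independent, so we treat one of them and regard $x$ as a scalar. Let $I$ be an interval of level $k$, and put $v=\ell_k+\delta$. The $\delta$-neighborhood of $F\cap I$ has length at most $(n_m/n_k)(\ell_m+2\delta)$. Each of its points is within $v$ of every point of $I$. On this neighborhood, the output density is therefore at most $\ell_k^{-1}\int_I\varphi_{\sigma,v}(y-x)\,dy$. Summing over $I$ and using~\eqref{eq:envelope} in one dimension bounds the probability for one coordinate by
\[
\frac{n_m\ell_m}{n_k\ell_k}\Big(1+\frac{2\delta}{\ell_m}\Big)\Big(1+\frac v\sigma\Big).
\]
The $N$th power of this expression is the claimed bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:cubes}]
(a) Put $v=e^{-t}$ and $\sigma=\sqrt2v$, and let $x_1,\dots,x_n$ be the centers of the cubes. On $\cC$, the joint density of $(U,Y_t^+)$ at $(u,y)$ is at most $\sum_i\varphi_{\sigma,v}(y-x_i)$. For each $y$, the set of $u$ with $\|\psi(y)-u\|\le r_0$ has measure at most $(2r_0)^M$. Integrate over $y$ using~\eqref{eq:envelope}, and divide by $\P(\cC)$.

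(b) Put $\sigma=e^{-t}$. If $x$ lies in a cube $Q$ of side $\ell$, then $\varphi_\sigma(y-x)\le\ell^{-N}\int_Q\varphi_{\sigma,\ell}(y-x')\,dx'$. Summing over the cubes and using~\eqref{eq:envelope}, we see that the conditional density of $Y_t$ is at most $4^Np/\ell^N$. Hence $h(Y_t\mid\cC)\ge-\log(4^Np/\ell^N)$, and~\eqref{eq:rho} gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:test}]
All distributions are conditional on $\cC$. Let $f$ be the density of $Y_s$, and let $\mathsf K$ denote convolution with a centered Gaussian of variance $e^{-2t}-e^{-2s}$ per coordinate. Then $\mathsf Kf$ is the density of $Y_t$. As in~\cite[Theorem~1]{bdw}, the symmetry of $\mathsf K$ and Jensen's inequality give
\[
h(Y_t\mid\cC)=-\int f\,\mathsf K(\log\mathsf Kf)\ge-\int f\log(\mathsf K^2f).
\]
The integrals are finite, because the second moments are finite and each log-density lies between $-C(1+\|y\|^2)$ and $C$ for some $C$ depending on $s$, $t$, and $\cC$. With $\Delta=\rho_\cC(s)-\rho_\cC(t)\ge0$, it follows that $D_{\rm KL}(f\,\|\,\mathsf K^2f)\le\Delta$.

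The density $\mathsf K^2f$ corresponds to noise variance $2e^{-2t}-e^{-2s}$. Let $f^+$ be the density of $Y_t^+$, and put $\zeta=e^{-2(s-t)}$. Comparing the two Gaussian kernels gives
\[
\mathsf K^2f\le(1-\zeta/2)^{-N/2}f^+\le e^{N\zeta}f^+.
\]
Hence $D_{\rm KL}(f\,\|\,f^+)\le\Delta+N\zeta$.

Let $q=\P_\cC(Y_t^+\in\cA)$ and $\varepsilon=\P_\cC(Y_s\notin\cA)$. The claim is trivial if $\varepsilon=1$, so assume $\varepsilon<1$. The binary entropy of $\varepsilon$ is at most $2\sqrt\varepsilon$. Data processing for the indicator of $\cA$ therefore gives
\[
(1-\varepsilon)\log(1/q)\le\Delta+N\zeta+2\sqrt\varepsilon.
\]
Finally, by the weighted inequality of arithmetic and geometric means,
\[
q+\varepsilon\ge q^{1-\varepsilon}\ge e^{-\Delta-N\zeta-2\sqrt\varepsilon}\ge e^{-\Delta}-N\zeta-2\sqrt\varepsilon.
\]
Since $\varepsilon\le\sqrt\varepsilon$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:classes}]
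For each integer $k\ge0$, partition $\R^N$ into a grid of half-open cubes of side $e^{-k}$. Let $Q_k(x)$ be the cube containing $x$, and put
\[
L_k(x)=Nk+\log\P\big(X\in Q_k(x)\big).
\]
Let $J=\lceil c'\sqrt{HT}/\eta\rceil=O(T^{1/6})$. For $i=1,\dots,J$, let $k_i(x)$ be the least integer $k\in[0,HT]$ with $L_k(x)\ge i\eta$, or $\infty$ if there is none.

Partition the event $\|X\|\le T$, whose probability is at least $1-N/T^2$, according to the value of $(k_1(X),\dots,k_J(X))$. The number of parts is at most $(HT+2)^J=o(e^\eta)$. The classes are the parts of probability at least $e^{-\eta}$, and their total probability is $1-o(1)$.

Fix a class $\cC$ with label $(k_1,\dots,k_J)$, and fix $t\in[T,HT]$. Put $k=\lfloor t\rfloor$. Let $i$ be the largest index with $k_i\le k$, and set $i=0$ if there is none. We first show that the input on $\cC$ can be covered by $n$ cubes of side $e^{-t}$, with
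\begin{equation}\label{eq:cover}
\log n\le Nt-i\eta+O(\log T).
\end{equation}
For $i=0$, this follows from $\|X\|\le T$. For $i\ge1$, the input lies in a grid cube of side $e^{-k_i}$ whose probability is at least $e^{i\eta-Nk_i}$. There are at most $e^{Nk_i-i\eta}$ such cubes, and each is covered by at most $(2e^{t-k_i})^N$ cubes of side $e^{-t}$. This proves~\eqref{eq:cover}.

If $i=J$, then $i\eta\ge c'\sqrt t$, and~\eqref{eq:cover} gives the lemma. If $i<J$, then $k_{i+1}>k$, so $L_k(X)<(i+1)\eta$ on $\cC$. Every grid cube of side $e^{-k}$ then has $\P_\cC$-probability at most $e^{(i+2)\eta-Nk}$. Since $e^{-k}\le3e^{-t}$, Lemma~\ref{lm:cubes}(b) gives $\rho_\cC(t)\le(i+2)\eta+C$. Substituting $i\eta\ge\rho_\cC(t)-O(\eta)$ in~\eqref{eq:cover} gives the lemma in this case as well.
\end{proof}

\end{document}
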